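\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Level-$k$ Divergence Bound for Unbiased Pairs and for Identical Pairs under Nonnegative Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two correlated binary sources are each compressed to one bit by a Boolean function. Chen, Watanabe, and Yu showed that level-$k$ functions maximize the Kullback-Leibler divergence and the Fisher information of the output in two cases: when both functions are unbiased, and when they are identical and the correlations are nonnegative. We give a short, self-contained proof of this result. The main step of the original proof, which removes the bias through a third-order derivative calculation, is replaced by one differentiation and the identity $(p+tq)(q+tp)=pq(1+t)^2+t(p-q)^2$. The Fisher information bounds then follow by a one-sided limit. We also show that the divergence bound fails for general biased pairs.
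\end{abstract}

\section{Introduction}

Let $(X^n,Y^n)$ be a pair of uniform binary strings with correlation $\rho$ in each coordinate, and suppose that a statistician sees only two bits $f(X^n)$ and $g(Y^n)$. Amari \cite{Amari} asked how $f$ and $g$ should be chosen to retain the most Fisher information about $\rho$. Amari and Kobayashi conjectured that parities are the best choice; see \cite{CWY} for the history.

Chen, Watanabe, and Yu \cite{CWY} posed the corresponding question for the Kullback-Leibler (KL) divergence between the output distributions at two correlations $\rho_0$ and $\rho_1$. The case $\rho_1=0$ concerns mutual information and had been settled by Pichler, Piantanida, and Matz \cite{PPM}. The main result of \cite{CWY} is that level-$k$ functions, which include parities, are optimal among unbiased pairs, and among pairs $g=\pm f$ when $\rho_0,\rho_1\ge0$. The analogous bounds for the Fisher information are proved there as well. The same authors later established the Fisher information bound for all pairs by a much longer argument \cite{CWY2}.

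In this paper, we simplify the proof of the main result of \cite{CWY}. That proof has two steps. The first shows that, at fixed nonnegative output correlations, removing a common bias can only increase the divergence \cite[Lemma 2]{CWY}. The second applies convexity to the Fourier expansion. Nearly all the work is in the first step, where the divergence is differentiated once in the bias and then twice in a correlation.

We do not differentiate in the bias at all. For a fixed bias, the output distribution is an affine function of the output correlation. The divergence is therefore an integral of the Fisher information along a line segment, against a weight that does not involve the bias. This Fisher information is a rational function, and a single factorization shows that it is largest at zero bias. Thus the original divergence lemma and the separate Fisher information lemma \cite[Lemma 4]{CWY} are both replaced by one short computation.

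The ingredients have precedents. The two-step outline comes from \cite{CWY}, and our convexity step is \cite[Remark 1]{CWY} in geometric form; for unbiased pairs nothing more is needed. The inequality \eqref{eq:J-bound} below is \cite[Lemma 4]{CWY}, where it is obtained by differentiating in the bias. The factorization \eqref{eq:J} is the equal-bias case of one in \cite[Section III]{CWY2}. Both are applied in those papers to the Fisher information problem. Recovering the KL divergence by integrating a quadratic quantity is a standard technique \cite{MP,NS}, and Kramer and Saglam \cite[Lemma A.1]{KS} use it for the mutual information of the same family of distributions. Our contribution is to observe that this integration gives the divergence theorem of \cite{CWY} in full. We prove every step, using as outside facts only Parseval's identity and the joint convexity of the divergence.

Section \ref{sec:Fourier} fixes notation. Section \ref{sec:KL} proves the divergence bound and gives a counterexample outside its hypotheses. Sections \ref{sec:Fisher} and \ref{sec:Bayes} derive the Fisher information bounds and the Bayesian bound of \cite{CWY}. Section \ref{sec:discussion} concludes.

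\section{Fourier Analysis}\label{sec:Fourier}

The parities $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$, $S\subset[n]$, are an orthonormal basis for real functions on $\mathbb{F}_2^n$ under the uniform distribution \cite{OD}. We write $\widehat f(S)=\mathbb{E}[f(X^n)\chi_S(X^n)]$, so that Parseval's identity gives $\operatorname{Var}f=\sum_{S\ne\emptyset}\widehat f(S)^2$. A Boolean function $f:\mathbb{F}_2^n\to\{\pm1\}$ is \emph{unbiased} if $\widehat f(\emptyset)=0$, and \emph{level-$k$} if $\widehat f(S)=0$ whenever $|S|\neq k$.

A pair $(X^n,Y^n)$ is \emph{$\rho$-correlated} if $X^n$ is uniform and, independently for each $i$, $Y_i=X_i$ with probability $(1+\rho)/2$. Then $\mathbb{E}[\chi_S(X^n)\chi_T(Y^n)]$ equals $\rho^{|S|}$ if $S=T$ and $0$ otherwise. Hence the covariance of $f(X^n)$ and $g(Y^n)$ is
\begin{equation*}
C(\rho)=\sum_{S\ne\emptyset}\widehat f(S)\widehat g(S)\rho^{|S|}.
\end{equation*}
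For Boolean $f,g$, let $P_\rho$ be the distribution of $(f(X^n),g(Y^n))$, and let $a_u=\Pr(f(X^n)=u)$ and $b_v=\Pr(g(Y^n)=v)$. The indicator of $f=u$ is $(1+uf)/2$, and likewise for $g$, so
\begin{equation}\label{eq:law}
P_\rho(u,v)=a_ub_v+\frac{uv}{4}\,C(\rho),\qquad u,v\in\{\pm1\}.
\end{equation}
In particular, if $f=g$ is level-$k$ with $k\ge1$, then $P_\rho(u,v)=(1+uv\rho^k)/4$.

If $f$ or $g$ is constant, then $P_\rho$ does not depend on $\rho$ and all the upper bounds below are trivial. We therefore assume that neither is constant. Put $\sigma=\sqrt{\operatorname{Var}f\operatorname{Var}g}\in(0,1]$. The correlation coefficient of the two outputs is
\begin{equation*}
\tau(\rho)=\frac{C(\rho)}{\sigma}=\sum_{S\neq\emptyset}w_S\,\rho^{|S|},
\qquad w_S=\frac{\widehat f(S)\widehat g(S)}{\sigma}.
\end{equation*}
The Cauchy-Schwarz inequality gives $\sum_{S\ne\emptyset}|w_S|\le1$. Consequently,
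\begin{equation}\label{eq:hull}
\big(\tau(\rho_0),\tau(\rho_1)\big)\in\operatorname{conv}\big\{\pm(\rho_0^k,\rho_1^k):1\le k\le n\big\}.
\end{equation}
Indeed, we give weight $|w_S|$ to the point $\operatorname{sgn}(w_S)(\rho_0^{|S|},\rho_1^{|S|})$ and the remaining weight to the origin, which lies in the hull.

\section{KL-Divergence Setting}\label{sec:KL}

Let $D(P\|Q)=\sum_zP(z)\ln\frac{P(z)}{Q(z)}$, which is jointly convex in $(P,Q)$ \cite[Theorem 2.7.2]{CT}. For $s,t\in(-1,1)$, define
\begin{equation*}
\delta(s,t)=\frac{1+s}{2}\ln\frac{1+s}{1+t}+\frac{1-s}{2}\ln\frac{1-s}{1-t}.
\end{equation*}
This is the binary divergence $d(\frac{1+s}{2}\|\frac{1+t}{2})$. It is convex in $(s,t)$ and satisfies $\delta(-s,-t)=\delta(s,t)$. When $f=g$ is level-$k$ with $k\geq1$, we have $D(P_{\rho_0}\|P_{\rho_1})=\delta(\rho_0^k,\rho_1^k)$.

The following statement combines Theorems 1 and 2 of \cite{CWY}.

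\begin{theorem}\label{thm:KL}
Let $f,g:\mathbb{F}_2^n\to\{\pm1\}$ and $\rho_0,\rho_1\in(-1,1)$. Suppose that either
\begin{itemize}
\item[(i)] $f$ and $g$ are unbiased, or
\item[(ii)] $g=\pm f$ and $\rho_0,\rho_1\ge0$.
\end{itemize}
Then
\begin{equation}\label{eq:main}
D(P_{\rho_0}\|P_{\rho_1})\le\max_{1\le k\le n}\delta(\rho_0^k,\rho_1^k).
\end{equation}
Equality holds when $f=g$ is level-$k$ for a maximizing $k$.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:KL}}

Let $0<p<1$ and $q=1-p$. The distribution of two signs that each equal $+1$ with probability $p$ and have correlation coefficient $t$ is
\begin{equation*}
Q_{p,t}=\begin{bmatrix}p(p+tq)&pq(1-t)\\ pq(1-t)&q(q+tp)\end{bmatrix}.
\end{equation*}
Note that $D(Q_{1/2,s}\|Q_{1/2,t})=\delta(s,t)$ for all $s,t\in(-1,1)$.

\begin{lemma}\label{lem:bias}
For $0<p<1$ and $s,t\in[0,1)$, we have $D(Q_{p,s}\|Q_{p,t})\le\delta(s,t)$.
\end{lemma}

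\begin{IEEEproof}
The entries of $Q_{p,t}$ are affine in $t$, with slopes $Q'(u,v)=uv\,pq$ that sum to zero. Since $Q_{p,s}=Q_{p,t}+(s-t)Q'$,
\begin{equation*}
\frac{\partial}{\partial t}D(Q_{p,s}\|Q_{p,t})
=-\sum_{u,v}\frac{Q_{p,s}\,Q'}{Q_{p,t}}=(t-s)J_p(t),
\qquad J_p(t):=\sum_{u,v}\frac{(pq)^2}{Q_{p,t}(u,v)}.
\end{equation*}
The divergence vanishes at $t=s$, so
\begin{equation}\label{eq:integral}
D(Q_{p,s}\|Q_{p,t})=\int_{\min(s,t)}^{\max(s,t)}|r-s|\,J_p(r)\,dr.
\end{equation}
Adding the reciprocals within each row of $Q_{p,r}$, we find
\begin{equation}\label{eq:J}
J_p(r)=\frac{pq}{1-r}\bigg(\frac1{p+rq}+\frac1{q+rp}\bigg)
=\frac{1+r}{1-r}\cdot\frac{pq}{(p+rq)(q+rp)}.
\end{equation}
Now $(p+rq)(q+rp)=pq(1+r)^2+r(p-q)^2$. Thus, for $r\in[0,1)$,
\begin{equation}\label{eq:J-bound}
J_p(r)\le\frac1{1-r^2}=J_{1/2}(r).
\end{equation}
Hence \eqref{eq:integral} is largest at $p=1/2$, where it equals $\delta(s,t)$.
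\end{IEEEproof}

We now prove the theorem. Negating $g$ only relabels the outputs, so in case (ii) we may take $g=f$. In both cases $f$ and $g$ then equal $+1$ with the same probability $p$. Thus $\sigma=4pq$, and \eqref{eq:law} reads $P_\rho=Q_{p,\tau(\rho)}$. We claim that
\begin{equation*}
D(P_{\rho_0}\|P_{\rho_1})\le\delta\big(\tau(\rho_0),\tau(\rho_1)\big)\le\max_{1\le k\le n}\delta(\rho_0^k,\rho_1^k).
\end{equation*}
In case (i), the first inequality is an equality because $p=1/2$. In case (ii), all $w_S$ are nonnegative, so $\tau(\rho_0),\tau(\rho_1)\in[0,1)$ and Lemma \ref{lem:bias} applies. The second inequality follows from \eqref{eq:hull}, because $\delta$ is convex and even. The equality statement was noted before the theorem. \hfill\IEEEQED

\begin{remark}
The same proof covers any $f,g$ with equal means and $C(\rho_0),C(\rho_1)\ge0$, which is the extension given in \cite[Remark 3]{CWY}.
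\end{remark}

\begin{remark}
Convexity also gives the local optimality result \cite[Theorem 3]{CWY}. Let $f$ be level-$k$ with $k\ge1$, let $g$ be any Boolean function, and let $\rho_0,\rho_1\in(-1,1)$. After negating $g$ if necessary, $c:=\mathbb{E}[f(X^n)g(X^n)]\ge0$. Since $f$ is unbiased, $c=\mathbb{E}[f\cdot(g+v)]\le\mathbb{E}|g+v|=2b_v$ for $v=\pm1$. By \eqref{eq:law},
\begin{equation*}
P_\rho(u,v)=c\,\frac{1+uv\rho^k}{4}+\frac{2b_v-c}{4}.
\end{equation*}
The last term is nonnegative and does not depend on $\rho$. Joint convexity therefore yields $D(P_{\rho_0}\|P_{\rho_1})\le c\,\delta(\rho_0^k,\rho_1^k)\le\delta(\rho_0^k,\rho_1^k)$.
\end{remark}

\subsection{Remarks on General Pairs}

Whether \eqref{eq:main} holds without hypotheses was left open in \cite{CWY}. The following example, which is independent of the proof above, shows that it does not. Neither of the two conditions in (ii) can simply be dropped.

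\begin{proposition}\label{prop:counter}
Let $\rho_0=0$. For every $M>0$, there are $n$, a Boolean function $f=g$, and $\rho_1\in(-1,0)$ such that
\begin{equation*}
D(P_{0}\|P_{\rho_1})>M\max_{1\le k\le n}\delta(0,\rho_1^k).
\end{equation*}
This inequality also holds for some $\rho_1\in(0,1)$ and some pair $f\ne g$ with equal means.
\end{proposition}

\begin{IEEEproof}
Fix an integer $m>9M/2$. Let $f(x)=g(x)=1$ exactly when $x$ has Hamming weight at most $(n-m)/2$. By the central limit theorem, we can fix $n$ so large that $\Pr(f(X^n)=1)\ge1/3$. Then $P_0(1,1)\ge1/9$.

Let $\rho_1=-1+2\varepsilon$ with $0<\varepsilon<1/2$, so that the coordinates of $X^n$ and $Y^n$ agree independently with probability $\varepsilon$. Any two strings on which $f=1$ have at least $m$ common zeros. Hence $P_{\rho_1}(1,1)\le\binom nm\varepsilon^m$. Since the entropy of $P_0$ is at most $\ln4$,
\begin{equation*}
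D(P_0\|P_{\rho_1})\ge\frac19\ln\frac1{P_{\rho_1}(1,1)}-\ln4
\ge\frac m9\ln\frac1\varepsilon-\frac19\ln\binom nm-\ln 4.
\end{equation*}
On the other hand, for every $k\geq 1$,
\begin{equation*}
\delta(0,\rho_1^k)=\frac12\ln\frac1{1-\rho_1^{2k}}\le\frac12\ln\frac1{4\varepsilon(1-\varepsilon)}\le\frac12\ln\frac1\varepsilon.
\end{equation*}
The first claim follows by taking $\varepsilon$ small. For the second, replace $g(y)$ by $f(y+(1,\ldots,1))$ and $\rho_1$ by $-\rho_1$. This changes neither side of the inequality.
\end{IEEEproof}

\section{Fisher Information Setting}\label{sec:Fisher}

For $\rho\in(-1,1)$, the Fisher information of the output is
\begin{equation*}
G(\rho)=\sum_{u,v}\frac{\big(\frac{d}{d\rho}P_\rho(u,v)\big)^2}{P_\rho(u,v)}.
\end{equation*}
When $f=g$ is level-$k$ with $k\ge1$, it equals $k^2\rho^{2k-2}/(1-\rho^{2k})$, with the convention $0^0=1$. The next statement combines Theorems 4 and 5 of \cite{CWY}.

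\begin{theorem}\label{thm:Fisher}
Suppose that either $f,g$ are unbiased and $\rho\in(-1,1)$, or $g=\pm f$ and $\rho\in[0,1)$. Then
\begin{equation*}
G(\rho)\le\max_{1\le k\le n}\frac{k^2\rho^{2k-2}}{1-\rho^{2k}}.
\end{equation*}
\end{theorem}

\begin{IEEEproof}
The four probabilities $P_\rho(u,v)$ are polynomials in $\rho$ and are positive on $(-1,1)$. Taylor's formula gives $D(P_{\rho+\varepsilon}\|P_\rho)=\frac12G(\rho)\varepsilon^2+O(\varepsilon^3)$. The same expansion, for a pair of identical parities, applies to each $\delta((\rho+\varepsilon)^k,\rho^k)$. Apply Theorem \ref{thm:KL} with $(\rho_0,\rho_1)=(\rho+\varepsilon,\rho)$, divide by $\varepsilon^2/2$, and let $\varepsilon\downarrow0$.
\end{IEEEproof}

This limiting argument is also noted in \cite{CWY}. Taking the limit from the right includes the endpoint $\rho=0$, which is treated separately there.

\section{Bayesian Hypothesis Testing}\label{sec:Bayes}

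For completeness, we recover the bound of \cite[Theorem 6]{CWY} from \eqref{eq:hull}. Let $f,g$ be arbitrary Boolean functions, and let $\rho_0,\rho_1\in[-1,1]$ be equally likely a priori. By \eqref{eq:law}, the largest probability of deciding correctly from the two output bits is
\begin{equation*}
\frac12\sum_{u,v}\max\{P_{\rho_0}(u,v),P_{\rho_1}(u,v)\}
=\frac12+\frac\sigma4\,|\tau(\rho_0)-\tau(\rho_1)|
\le\frac12+\frac14\max_{1\le k\le n}|\rho_0^k-\rho_1^k|.
\end{equation*}
The inequality holds because $\sigma\le1$ and $(s,t)\mapsto|s-t|$ is convex and even. Equality is attained when $f=g$ is level-$k$ for a maximizing $k$ and the receiver chooses the hypothesis under which the observed product $uv$ is more likely.

\section{Discussion}\label{sec:discussion}

The proof shows that the bias and the sign of the correlation matter only through the term $r(p-q)^2$ in the denominator of \eqref{eq:J}. This term vanishes for unbiased pairs, and it is nonnegative for identical pairs under nonnegative correlation. These are the two cases of Theorem \ref{thm:KL}.

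For general pairs, the two problems have different answers. The Fisher information bound always holds \cite{CWY2}, whereas by Proposition \ref{prop:counter} the divergence bound can fail by an arbitrarily large factor. We do not determine the set of $(\rho_0,\rho_1)$ for which \eqref{eq:main} holds for all $n$, $f$, and $g$. It contains the line $\rho_1=0$ by \cite{PPM}.

\end{document}
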